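# THE LARGEST UNIFORM IMPROVEMENT ON THE MAXIMUM LIKELIHOOD ESTIMATOR OF A BOUNDED NORMAL MEAN UNDER SQUARED-ERROR LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Let $X\sim\mathcal N_k(\theta,I)$, with $\theta$ in a known convex body, and let the loss be squared error. We study the largest amount $G$ by which one estimator can lower the risk of the maximum likelihood estimator (mle) at every $\theta$. On $[-m,m]$, Moors' dominator attains $G$ if and only if $m\le1$. For $m\ge2$ the dominators of Moors and of Charras gain at most $12m^2e^{-2m^2}$, whereas a new closed-form estimator gains at least $\pi^2/(m+4000)^2$ everywhere, and $G\le\pi^2/m^2$. For the dilates $mK$ of a fixed convex body, $G=4\lambda(K)/m^2+O(m^{-3})$ as $m\to\infty$, where $\lambda(K)$ is the first Dirichlet eigenvalue. For the ball of radius $m$, $G$ is within absolute constant factors of $\min(m^2,k^2/m^2)$ for all $k$ and $m$. We also find its asymptotic value, which has a threshold at a radius proportional to $k$ as $k\to\infty$.

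**Key-Words:**

- *bounded normal mean; Dirichlet eigenvalue; dominating estimator; maximum likelihood; second-order minimaxity; squared-error loss.*

**AMS Subject Classification:**

- 62F10, 62F30, 62C15, 62C20.

## 1. INTRODUCTION

Suppose that $X\sim\mathcal N(\theta,1)$ and that $\theta$ is known to lie in $[-m,m]$. Under squared-error loss the mle of $\theta$ is inadmissible. This paper asks by how much it can be improved at all $\theta$ simultaneously, and by which estimators, in one dimension and in several.

Charras (1979), Moors (1981) and Charras and van Eeden (1991) give general methods for improving on estimators that reach the boundary of the parameter space. Dou and van Eeden (2009) work these methods out for the bounded normal mean. Their Theorem 2.2 describes Moors' dominator and identifies it, for $m\le1$, with the minimax estimator of Casella and Strawderman (1981). Their Theorem 2.4 gives a class of Charras dominators. Marchand and Perron (2001) construct dominators on balls of every radius and dimension, and Fourdrinier and Marchand (2010) study those that come from uniform priors on spheres. These results establish the sign of a risk difference. Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017) limit its size: on any closed convex set, the risk of the mle cannot be reduced everywhere by more than a universal factor.

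Another line of work concerns the maximum risk. Levit (1980) and Bickel (1981) show that the minimax risk on $[-m,m]$ is $1-\pi^2/m^2+o(m^{-2})$. Berkhin and Levit (1980) and Bickel treat vector means, where a Dirichlet eigenvalue appears. Montiel Olea and Zubova (2026) compute approximately minimax estimators. A bound on the maximum risk does not imply domination, because the risk of the mle at $\pm m$ is below $1/2$.

Our main result is that, for large parameter spaces, asymptotically all of this second-order saving can be subtracted from the whole risk function of the mle. We prove this with a closed-form estimator for intervals with $m\ge2$, and with an estimator built from the first Dirichlet eigenfunction for large dilates of any convex body. For $m\ge4$ the interval estimator dominates all the estimators in the two theorems of Dou and van Eeden. For balls we find the order of the largest uniform gain for every radius and dimension, together with its asymptotic value. We know of no earlier determination of this gain, or of its order, for large parameter spaces. We also answer, in the negative, Dou and van Eeden's question whether Moors' estimator always dominates that of Charras.

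Section 2 defines the estimators and states the theorems. Section 3 compares the estimators and lists the limitations of the results. Appendix A contains the proofs.

Three ingredients of the construction are borrowed. The shrinkage used in the interior is that of Bickel and Levit, analysed as in Stein (1981). Moving the estimate off the boundary is Charras's idea. Sign-changing perturbations of a truncated estimator were used by Shao and Strawderman (1996) on a half-line. The new ingredient is a correction in a boundary layer of fixed width which pays, at every $\theta$, for joining the interior shrinkage to the mle.

## 2. THE ESTIMATORS

Let $X=\theta+Z$ with $Z\sim\mathcal N_k(0,I)$ and $\theta\in\Theta$. Here $\Theta$ is a convex body, that is, a compact convex set with non-empty interior. The risk of $\delta$ is $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$, and $\delta^{\rm mle}(X)$ is the projection of $X$ onto $\Theta$. Put
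$$\Delta(\theta,\delta)=R(\theta,\delta^{\rm mle})-R(\theta,\delta),\qquad G(\Theta)=\sup_\delta\inf_{\theta\in\Theta}\Delta(\theta,\delta).$$
We call $\inf_\theta\Delta(\theta,\delta)$ the *margin* of $\delta$. Some of the formulas below can take values outside $\Theta$. Projecting them onto $\Theta$ cannot increase the loss, so all lower bounds on their margins survive projection.

The closed unit ball is $B$, and $\phi$, $\Phi$ are the standard normal density and distribution function. We write $\lambda(\Theta)$ for the smallest eigenvalue of $-\nabla^2$ on $\Theta$ with zero boundary values. Thus $\lambda(mK)=\lambda(K)/m^2$ and $\lambda(B)=j_k^2$, where $j_k$ is the first positive zero of the Bessel function of order $k/2-1$. In particular $j_1=\pi/2$.

### The estimator with the largest margin

For a prior $\Pi$ on $\Theta$ with posterior mean $\delta_\Pi$, let
$$J(\Pi)=E_\Pi|\delta_\Pi(X)-\delta^{\rm mle}(X)|^2 .$$
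The next lemma collects standard consequences of minimax duality and of the Bickel–Levit bound.

**Lemma 2.1.** *There is an almost everywhere unique estimator $\delta^*$ with margin $G(\Theta)$. It is Bayes and admissible, and*
$$0<G(\Theta)=\min_\Pi J(\Pi)\le4\lambda(\Theta).\tag{2.1}$$
*Moreover, $R(\theta,\delta^{\rm mle})\le k$ on $\Theta$, and the minimax risk is at least $k-4\lambda(\Theta)$.*

The lemma gives no quantitative lower bound on $G$. Obtaining one is the main task of this paper.

### The dominators of Moors and of Charras

For $\Theta=[-m,m]$, the dominators in Theorems 2.2 and 2.4 of Dou and van Eeden (2009) are
$$\delta^{\rm mr}(x)=\operatorname{sgn}(x)\min\{|x|,\,m\tanh(m|x|)\},\qquad
\delta^{\rm ch}(x)=\operatorname{sgn}(x)\min\{|x|,\,m-\varepsilon\}.$$
Here $0<\varepsilon\le\varepsilon_m$, and $\varepsilon_m$ is the root in $(0,m)$ of
$$g(2m-\varepsilon)+g(\varepsilon)=2\varepsilon,\qquad g(x)=2x\Phi(-x).\tag{2.2}$$

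**Theorem 2.1.** *Let $\Theta=[-m,m]$.*

**(i)** *$\delta^{\rm mr}=\delta^*$ if and only if $m\le1$.*

**(ii)** *If $m\ge2$, then $\Delta(\theta,\delta^{\rm mr})$ and $\Delta(\theta,\delta^{\rm ch})$ are at most $12m^2e^{-2m^2}$, for all $\theta\in\Theta$ and $0<\varepsilon\le\varepsilon_m$.*

**(iii)** *If $\varepsilon=\varepsilon_m$ and $m$ is small enough, then $R(0,\delta^{\rm ch})<R(0,\delta^{\rm mr})$.*

### A dominator for intervals

For $m\ge2$ put $M=m+4000$, and let $\delta^{\rm int}$ be the odd function with
$$\delta^{\rm int}(x)=\begin{cases}
x-\dfrac{\pi}{M}\tan\dfrac{\pi x}{2M}&\text{if }0\le x\le m-2\\[2mm]
x-0.002&\text{if }m-2<x\le m-1\\
x+0.006&\text{if }m-1<x<m\\
m-0.04&\text{if }x\ge m .
\end{cases}$$

**Theorem 2.2.** *Let $\Theta=[-m,m]$ with $m\ge2$. Then*
$$\frac{\pi^2}{(m+4000)^2}\le\inf_{|\theta|\le m}\Delta(\theta,\delta^{\rm int})\le G(\Theta)\le\frac{\pi^2}{m^2}.$$
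*If $m\ge4$, then at every $\theta\in\Theta$ both $\delta^{\rm int}$ and $\delta^*$ have strictly smaller risk than $\delta^{\rm mr}$ and than every $\delta^{\rm ch}$ with $0<\varepsilon\le\varepsilon_m$.*

### A dominator for convex bodies

Fix $L\ge1$ and define the following constants, which do not depend on $k$:
$$c=\frac{\Phi(-L)}{2L},\qquad a=\frac{2e^{4L^2}}{c},\qquad b=\frac{Le^{2La}}{\Phi(-La)},\qquad \kappa=\frac{c}{b^2}.$$
Let $\Theta=mK$, where $K$ is a convex body, and assume that
$$B\subset K\subset LB,\qquad m\ge\max(2a,\,k/L),\qquad \min_{\theta\in\Theta/2}P_\theta(X\in\Theta/2)\ge1/L.\tag{2.3}$$
Put $N(x)=\inf\{r>0:x\in rK\}$ and $s(x)=m-N(x)$. For $M>m$, let $\psi$ be a positive first Dirichlet eigenfunction of $MK$, and define
$$\delta^{\rm cb}(x)=\begin{cases}
x+2\nabla\psi(x)/\psi(x)&\text{if }s(x)\ge a\\[1mm]
x+\kappa\Big(1-\dfrac{2s(x)}a\Big)\Big(\dfrac m{N(x)}\Big)^{k-1}\dfrac{x}{N(x)}&\text{if }0\le s(x)<a\\[3mm]
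\delta^{\rm mle}(x)-\kappa b\,\dfrac{x-\delta^{\rm mle}(x)}{|x-\delta^{\rm mle}(x)|}&\text{if }s(x)<0 .
\end{cases}$$

**Theorem 2.3.** *Assume (2.3) and take $M=m+8k/\kappa$. Then*
$$\frac{4\lambda(K)}{(m+8k/\kappa)^2}\le\inf_{\theta\in mK}\Delta(\theta,\delta^{\rm cb})\le G(mK)\le\frac{4\lambda(K)}{m^2}.$$
*Consequently, for every fixed convex body $K\subset\mathbb R^k$, smooth or not,*
$$G(mK)=4\lambda(K)m^{-2}+O(m^{-3})\qquad\text{as }m\to\infty .$$

### Dominators for balls

For $\Theta=mB$ we let the dimension vary as well. Write $G_k(m)=G(mB)$ and put
$$\gamma=m-\frac{m^2}{\sqrt{m^2+k}},\qquad \delta^{\rm sh}(X)=\delta^{\rm mle}(X)-\gamma\frac X{|X|}.$$
For $\alpha>0$ let
$$\Gamma(\alpha)=\inf_\Pi J_\alpha(\Pi),\qquad J_\alpha(\Pi)=E\big(E[\tau\mid S]+\alpha-S^+\big)^2 .$$
Here $\Pi$ ranges over the distributions on $[-\alpha/2,\infty)$, $\tau\sim\Pi$, $S\mid\tau\sim\mathcal N(\tau,1)$, and $S^\pm=\max(\pm S,0)$.

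**Theorem 2.4.** *There are absolute constants $c_0,C>0$ and $\alpha_c\in(0,1]$ with the following properties.*

**(i)** *For all $k\ge1$ and $m>0$,*
$$c_0\min(m^2,k^2/m^2)\le G_k(m)\le16\min(m^2,k^2/m^2).$$

**(ii)** *If $m\ge Ck$, then*
$$4j_k^2/(m+C)^2\le G_k(m)\le4j_k^2/m^2 .$$
*The lower bound holds for the margin of $\delta^{\rm cb}$, with $M=m+C$ and an absolute constant $L$.*

**(iii)** *Along any sequence with $m/k\to0$, both $G_k(m)$ and the margin of $\delta^{\rm sh}$ equal $(1+o(1))\gamma^2$.*

**(iv)** *If $k\to\infty$ and $k/m\to\alpha\in(0,\infty)$, then $G_k(m)\to\Gamma(\alpha)$. Moreover, $\Gamma(\alpha)=\alpha^2$ for $\alpha<\alpha_c$, and $0<\Gamma(\alpha)<\alpha^2$ for $\alpha>\alpha_c$.*

## 3. COMPARISONS

The theorems lead to the following observations.

1. For $m\le1$, Moors' estimator has the largest possible margin. As $m\to\infty$ its gain is exponentially small in $m^2$ at every $\theta$, and so is that of Charras. The margin of $\delta^{\rm int}$ is asymptotic to $\pi^2/m^2$, and neither this rate nor this constant can be improved.

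2. For a fixed $K$, dominating the mle costs nothing in maximum risk to second order. By Lemma 2.1, the maximum risks of $\delta^{\rm cb}$ and $\delta^*$ exceed the minimax risk by $O(m^{-3})$. For $\delta^{\rm int}$ the excess is at most $8000\pi^2/m^3$.

3. In high dimension the bound $4\lambda(\Theta)$ is not always approached. Since $j_k\sim k/2$, this bound is asymptotic to $k^2/m^2$ for balls. When $k/m\to\alpha$, it is approached for $\alpha<\alpha_c$ and not for $\alpha>\alpha_c$. When $m/\sqrt k\to\infty$ and $m/k\to0$, we have $G_k(m)\sim k^2/(4m^2)$, one quarter of the bound.

4. Item 11 in Section 3 of Dou and van Eeden (2009) asks whether $\delta^{\rm mr}$ always dominates $\delta^{\rm ch}$ with $\varepsilon=\varepsilon_m$. By Theorem 2.1(iii) it does not.

5. The constants have not been optimized, and those of Theorem 2.3 are very large. For moderate $m$ the guaranteed gain is therefore small: about $6\times10^{-7}$ for the interval with $m=4$. We do not claim admissibility for $\delta^{\rm int}$, $\delta^{\rm cb}$ or $\delta^{\rm sh}$. The admissible estimator $\delta^*$ inherits all their margins, but in general we have no closed form for it. The value of $\alpha_c$ is not determined here.

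## APPENDIX

## A. PROOFS OF THE RESULTS IN SECTION 2

Write $T=\delta^{\rm mle}$, and let $\phi_\theta$ be the density of $X$. We repeatedly use
$$\Delta(\theta,T+h)=E_\theta\big[2\langle h(X),\theta-T(X)\rangle-|h(X)|^2\big].\tag{A.1}$$

### A.1. Proofs for the estimator $\delta^*$

**Proof of Lemma 2.1:** Conditioning on $X$ gives
$$\int\Delta(\theta,\delta)\,d\Pi=J(\Pi)-E_\Pi|\delta-\delta_\Pi|^2.\tag{A.2}$$
By dominated convergence, $J$ is continuous on the weakly compact set of priors. Let $\Pi^*$ be a minimizer and put $\delta^*=\delta_{\Pi^*}$. Fix $\theta$, and let $\Pi_r$ be the mixture of $\Pi^*$ and the point mass at $\theta$ with weights $1-r$ and $r$. By (A.2),
$$J(\Pi^*)\le J(\Pi_r)\le(1-r)J(\Pi^*)+r\Delta(\theta,\delta_{\Pi_r}).$$
Letting $r\downarrow0$ gives $\Delta(\theta,\delta^*)\ge J(\Pi^*)$.

Conversely, (A.2) bounds the margin of any $\delta$ by $J(\Pi^*)-E_{\Pi^*}|\delta-\delta^*|^2$. This proves the equality in (2.1) and the uniqueness of $\delta^*$, and admissibility follows from uniqueness. Each $\delta_\Pi$ is bounded and real-analytic, so it cannot equal $x$ on an open set. Hence $J(\Pi)>0$.

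Projection onto $\Theta$ does not increase the loss, so $R(\theta,T)\le k$. Take the prior density $\chi^2$, where $\chi$ is the normalized first eigenfunction of $\Theta$, extended by zero. With $f=\chi^2*\phi_0$, the posterior mean is $x+\nabla f/f$, so the Bayes risk is $k-\int|\nabla f|^2/f$. The Cauchy–Schwarz inequality gives $|\nabla f|^2\le4f\cdot(|\nabla\chi|^2*\phi_0)$. Therefore
$$E_\Pi|\delta_\Pi(X)-X|^2=\int|\nabla f|^2/f\le4\lambda(\Theta).\tag{A.3}$$
The Bayes risk is thus at least $k-4\lambda(\Theta)$, and $J(\Pi)\le4\lambda(\Theta)$. □

### A.2. Proofs for the dominators $\delta^{\rm mr}$ and $\delta^{\rm ch}$

**Proof of Theorem 2.1:**

**(i)** If $m>1$, then $\delta^{\rm mr}(x)=x$ near $0$, so $\delta^{\rm mr}$ is not Bayes.

Let $m\le1$. Then $\delta^{\rm mr}(x)=m\tanh mx$, which is Bayes for the uniform prior $\Pi$ on $\{-m,m\}$. By symmetry take $0\le\theta\le m$. For $x\ge0$ put $d(x)=T(x)-m\tanh mx$, so that $0\le d(x)\le me^{-mx}/\cosh mx$. The density of $|X|$ is $p_\theta(x)=2\phi(x)e^{-\theta^2/2}\cosh\theta x$, and the conditional mean of $\operatorname{sgn}X$ given $|X|=x$ is $\tanh\theta x$. Hence
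$$\Delta(\theta,\delta^{\rm mr})=\int_0^\infty d(x)\big[d(x)+2(m\tanh mx-\theta\tanh\theta x)\big]p_\theta(x)\,dx .$$
Now $p_m/p_\theta-1\le\cosh mx-\cosh\theta x\le(m-\theta)x\sinh mx$. Therefore
$$d(x)\Big(\frac{p_m(x)}{p_\theta(x)}-1\Big)\le mxe^{-mx}(m-\theta)\tanh mx\le m\tanh mx-\theta\tanh\theta x .$$
It follows that $\Delta(\theta,\delta^{\rm mr})\ge\int_0^\infty d^2p_m=J(\Pi)\ge G(\Theta)$. Thus $\delta^{\rm mr}=\delta^*$.

**(ii)** An estimator $\delta$ with values in $[-m,m]$ satisfies $\Delta(\theta,\delta)\le4m\sup|\delta-T|$.

Let $\xi$ be the positive root of $\xi=m\tanh m\xi$. Then
$$\sup|\delta^{\rm mr}-T|\le m-\xi\le2me^{-2m\xi}.$$
For $m\ge2$ we have $\xi>1$, so $2m(m-\xi)\le4m^2e^{-2m}<0.3$. Substituting this back gives $m-\xi\le3me^{-2m^2}$.

For $x\ge0$ we have $g(x)\le\min(x,2\phi(x))$, so (2.2) gives $\varepsilon_m\le e^{-(2m-\varepsilon_m)^2/2}$. Thus $2m\varepsilon_m\le2me^{-m^2/2}<0.55$. Substituting back gives $\sup|\delta^{\rm ch}-T|\le\varepsilon_m\le2e^{-2m^2}$.

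**(iii)** Put $\zeta=m-\varepsilon_m\in(0,m)$ and let $m\to0$. Since $g(x)=x-2\phi(0)x^2+O(x^4)$, equation (2.2) becomes
$$\zeta=2\phi(0)(m^2+\zeta^2)+O(m^4).$$
Hence $R(0,\delta^{\rm ch})\le\zeta^2\sim(2/\pi)m^4$, while $R(0,\delta^{\rm mr})=m^2E\tanh^2(mZ)\sim m^4$. □

### A.3. Proofs for the dominator $\delta^{\rm int}$

**Proof of Theorem 2.2:** The upper bound is (2.1). For the lower bound, put $\beta=1/500$ and split (A.1) over the regions $|X|\le m-2$, $X>m-2$ and $X<2-m$.

On the first region $h(x)=u(x)=-(\pi/M)\tan(\pi x/2M)$. This function satisfies $-2u'-u^2=\pi^2/M^2$ and
$$|u(\pm(m-2))|=\frac\pi M\cot\frac{4002\pi}{2M}\le\frac2{4002}<\frac\beta4 .$$
By integration by parts, this region contributes at least
$$\frac{\pi^2}{M^2}P_\theta(|X|\le m-2)-\frac\beta2\big[\phi(m-\theta-2)+\phi(m+\theta-2)\big].$$

For the second region put $t=m-\theta\ge0$ and $S=m-X\sim\mathcal N(t,1)$. There $\theta-T=S^+-t$. Also $h$ equals $-20\beta$, $3\beta$ and $-\beta$ on $\{S\le0\}$, $\{0<S<1\}$ and $\{1\le S<2\}$, respectively. Since $(t-s)\phi(s-t)$ is the derivative of $\phi(s-t)$ in $s$, this region contributes at least
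$$2\beta\big[20t\Phi(-t)+3\phi(t)-4\phi(t-1)+\phi(t-2)\big]-\beta^2\big[400\Phi(-t)+9\Phi(2-t)\big].$$
The third region gives the same expression with $t=m+\theta$. As $\pi/M<\beta$, we obtain
$$\Delta(\theta,\delta^{\rm int})-\pi^2/M^2\ge2\beta\,[H(m-\theta)+H(m+\theta)],$$
where
$$H(t)=20t\Phi(-t)+3\phi(t)-4\phi(t-1)+0.75\,\phi(t-2)-0.4\,\Phi(-t)-0.01\,\Phi(2-t).$$

It remains to show that $H(t)\ge0$ for $t\ge0$. Mills' ratio is decreasing, so $\Phi(-t)\le1.26\,\phi(t)$. Further,
$$\Phi(2-t)\le5[\phi(t)+\phi(t-2)].$$
For $t\ge2$ this follows from the previous bound. For $t\le2$ the right side is at least $5\phi(1)>1$.

Birnbaum's (1942) inequality states that $\Phi(-t)/\phi(t)\ge2/(t+\sqrt{t^2+4})$ for $t\ge0$. With $z=e^{t-1/2}$ we have $\phi(t-1)=z\phi(t)$ and $\phi(t-2)=z^2\phi(t)/e$. Since $0.7/e>1/4$,
$$\frac{H(t)}{\phi(t)}\ge\frac{40t}{t+\sqrt{t^2+4}}+2.44-4z+\frac{z^2}4 .$$
For $t\ge3/2$ the first term is at least $15$, and $z^2/4-4z\ge-16$, so the right side is positive. For $0\le t\le3/2$ the right side is at least
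$$\frac{20t}{1+t}+2.44-4e^{t-1/2}.$$
This function is concave. It is positive at both endpoints, because $4e^{-1/2}<2.43$ and $4e<11$. Hence $H\ge0$.

The last assertion follows from Theorem 2.1(ii), since $12m^2(m+4000)^2e^{-2m^2}$ is decreasing for $m\ge4$ and is less than $1$ at $m=4$. □

### A.4. Proofs for the dominator $\delta^{\rm cb}$

The Gaussian isoperimetric inequality (Sudakov and Tsirel'son (1974), Borell (1975)) states that a convex body $V$ with $P_\theta(X\in V)=q$ satisfies $\int_{\partial V}\phi_\theta\ge\phi(\Phi^{-1}(q))$. The integral is with respect to surface measure. The function $\phi(\Phi^{-1}(q))-q(1-q)$ vanishes at $0$ and $1$ and has second derivative $2-1/\phi(\Phi^{-1}(q))<0$. Hence
$$\int_{\partial V}\phi_\theta\ge q(1-q).\tag{A.4}$$

Put $\Theta_0=(m-a)K$, $u=2\nabla\psi/\psi$ and $\Lambda=\lambda(K)/M^2$.

**Lemma A.1.** *Assume (2.3), and let $M>m$ be such that $|u|^2+4\Lambda\le\kappa^2/4$ on $\partial\Theta_0$. Then $\Delta(\theta,\delta^{\rm cb})\ge4\Lambda$ for all $\theta\in\Theta$.*

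**Proof:** Fix $\theta\in\Theta$ and put
$$t=s(\theta),\quad Q=P_\theta(X\notin\Theta),\quad Q_0=P_\theta(X\notin\Theta_0),\quad \sigma=\int_{\partial\Theta}\phi_\theta,\quad \sigma_0=\int_{\partial\Theta_0}\phi_\theta .$$
By (2.3), $N$ is convex and $1$-Lipschitz, and $|x|\le LN(x)$. For $y\in K$ the sets $r(K-y)$ increase with $r$. So the last condition in (2.3) also holds with $\Theta_0$ or $\Theta$ in place of $\Theta/2$, and (A.4) gives
$$\sigma\ge Q/L,\qquad\text{and}\qquad\sigma_0\ge Q_0/L\ \text{ if }t\ge a.\tag{A.5}$$
If $t\le a$, then $\theta\ne0$, and the boundary point $m\theta/N(\theta)$ is within distance $Lt$ of $\theta$. A supporting hyperplane at that point shows that
$$Q\ge\Phi(-Lt)\qquad\text{if }t\le a.\tag{A.6}$$

Outside $\Theta_0$ write $\delta^{\rm cb}=T+\kappa h$. We evaluate (A.1) on three regions, using $\nabla\phi_\theta(x)=(\theta-x)\phi_\theta(x)$.

*The inner body $\Theta_0$.* Since $\nabla^2\psi=-\Lambda\psi$, we have $-2\operatorname{div}u-|u|^2=4\Lambda$. Also $|u|\le\kappa/2$ on $\partial\Theta_0$. By the divergence theorem, $\Theta_0$ contributes at least
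$$4\Lambda(1-Q_0)-\kappa\sigma_0 .$$

*The layer $A=\Theta\setminus\Theta_0$.* Put $w=(m/N)^{k-1}$, and let $w_0$ be its value on $\partial\Theta_0$. On $A$ we have $N\ge m/2$. Since $m/N=1+s/N$ and $k\le Lm$,
$$1\le w\le w_0,\qquad w\le e^{2Ls},\qquad |h|\le Le^{2La}\le b .$$
The field $h$ is Lipschitz on $A$. By Euler's identity $\langle x,\nabla N\rangle=N$, the field $xN^{-k}$ has zero divergence almost everywhere, and therefore $\operatorname{div}h=2w/a$.

Since $B\subset K$, the outer unit normal $\nu$ of $rK$ satisfies $\langle x,\nu\rangle\ge r$ on $\partial(rK)$. The factor $1-2s/a$ equals $1$ on $\partial\Theta$ and $-1$ on $\partial\Theta_0$. So the normal component of $h$ pointing out of $A$ is at least $1$ on $\partial\Theta$ and at least $w_0$ on $\partial\Theta_0$. The divergence theorem gives
$$E_\theta[\langle h,\theta-T\rangle1_A]\ge\sigma+w_0\sigma_0-\frac2aE_\theta[w1_A].$$

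*The complement of $\Theta$.* Here $h=-bn$, where $n=(x-T)/|x-T|$ is an outer unit normal to $\Theta$ at $T(x)$. Since $\theta+tn\in\Theta$, we have $\langle n,T-\theta\rangle\ge t$. Hence
$$E_\theta[\langle h,\theta-T\rangle1_{\Theta^c}]\ge btQ .$$

Adding the three contributions and using $\kappa^2b^2=\kappa c$ yields
$$\Delta(\theta,\delta^{\rm cb})\ge4\Lambda(1-Q_0)+2\kappa D-\kappa cQ_0,$$
where
$$D=\sigma+\tfrac12w_0\sigma_0+btQ-\frac2aE_\theta[w1_A].$$
We claim that $D\ge cQ_0$. Each of the three non-negative terms of $D$ covers one range of $t$. Note that $2/a\le c\le1/(4L)$.

**(a)** Let $t\le1$. By (A.5) and (A.6), $\sigma\ge2c$. If $y$ is a subgradient of $N$ at $\theta$, then $|y|\le1$ and $s(X)\le t-\langle y,Z\rangle$. Thus
$$E_\theta[w1_A]\le E_\theta e^{2Ls(X)}\le e^{2L+2L^2}\le e^{4L^2},$$
and $D\ge2c-c=c$.

**(b)** Let $1<t<a$. By (A.6),
$$D\ge b\Phi(-La)-(2/a)e^{2La}=(L-2/a)e^{2La}\ge c .$$

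**(c)** Let $t\ge a$. Then $E_\theta[w1_A]\le w_0Q_0$, and (A.5) gives
$$D\ge w_0Q_0\Big(\frac1{2L}-\frac2a\Big)\ge cQ_0 .$$

This proves the claim, so $\Delta(\theta,\delta^{\rm cb})\ge4\Lambda(1-Q_0)+\kappa cQ_0$. The lemma follows because $4\Lambda\le\kappa^2/4\le\kappa c$. □

**Proof of Theorem 2.3:** A positive harmonic function $F$ on a ball of radius $d$ in $\mathbb R^n$ satisfies $|\nabla F|\le nF/d$ at the centre. Apply this to $F(x,y)=\psi(x)e^{y\sqrt\Lambda}$, with $n=k+1$. It gives
$$|u(x)|^2+4\Lambda\le4(k+1)^2/d^2\qquad\text{whenever }x+dB\subset MK.\tag{A.7}$$
For $x\in\Theta$ we may take $d=M-m=8k/\kappa$, and then the right side is at most $\kappa^2/4$. Lemma A.1 and (2.1) give the stated inequalities.

Any fixed convex body contains $B$ after a translation and a dilation. Choose $L\ge1$ with $K\subset LB$ and $\min_{\theta\in K}P_\theta(X\in K)\ge1/L$. By the monotonicity used for (A.5), condition (2.3) holds for all large $m$. The expansion follows. □

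### A.5. Proofs for balls

Put $U=X/|X|$, $\rho=\sqrt{m^2+k}$ and
$$\Psi(\theta)=E_\theta\big[\min(|X|,m)-\langle\theta,U\rangle\big].$$
For $k\ge2$, integration by parts gives $E\langle Z,U\rangle=(k-1)E|X|^{-1}$. Hence
$$\Psi(\theta)=(k-1)E_\theta|X|^{-1}-E_\theta(|X|-m)^+\ge\frac{k-1}\rho-E_\theta(|X|-m)^+ .\tag{A.8}$$
We use the Gaussian Poincaré inequality $\operatorname{Var}F(X)\le E|\nabla F(X)|^2$, which gives $\operatorname{Var}|X|\le1$. We also need
$$\gamma=\frac{mk}{\rho(\rho+m)}\ge\frac14\min\Big(m,\frac km\Big),\qquad \frac k2\le j_k\le k+1.\tag{A.9}$$
The upper bound on $j_k$ is (A.7) at the centre of a ball. The lower bound follows from $k=-2\int\chi\langle x,\nabla\chi\rangle\le2j_k$, where $\chi$ is the normalized first eigenfunction of $B$.

**Lemma A.2.** *For each $\eta>0$ there are $L(\eta)$ and $m(\eta)$ such that (2.3) holds, with $K=B$ and $L=L(\eta)$, whenever $m\ge\max(\eta k,m(\eta))$.*

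**Proof:** The noncentral chi-squared laws are stochastically ordered, so the minimum in (2.3) is attained at $\theta=(m/2)e_1$. It equals $P(Z_1(m+Z_1)+W\le0)$, where $W=Z_2^2+\dots+Z_k^2$. If $m\ge\max(\eta k,2+8/\eta)$, this event contains
$$\{W\le2k\}\cap\{-1-4/\eta\le Z_1\le-4/\eta\}.$$
By independence and Markov's inequality, its probability has a positive lower bound depending only on $\eta$. Choose $L(\eta)\ge\max(1,1/\eta)$ accordingly, and take $m(\eta)=\max(2a,2+8/\eta)$. □

**Lemma A.3.** *Let $k\to\infty$ with $k/m\to\alpha\in(0,\infty)$, and let $|\theta|=m-t_k$ with $0\le t_k\le m$. Put $S_k=m-|X|$ and $Y_k=m-\langle\theta,U\rangle$.*

**(a)** *If $t_k\to t<\infty$ and $\tau=t-\alpha/2$, then $S_k\to\mathcal N(\tau,1)$ in total variation and $Y_k\to\tau+\alpha$ in probability. Every moment of $S_k$ and $Y_k$ stays bounded.*

**(b)** *If $t_k\to\infty$, then $S_k\to\infty$ in probability and $\liminf\Psi(\theta)\ge\alpha$.*

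**Proof:** **(a)** Take $\theta=(m-t_k)e_1$. The variable $W$ is independent of $Z_1$, and $W/m\to\alpha$ in probability. When $W/m\to\alpha$, the map
$$z\mapsto m-\big((m-t_k+z)^2+W\big)^{1/2}$$
converges to $z\mapsto\tau-z$, locally uniformly together with its derivative. A change of variables gives the limit of $S_k$. Also $Y_k-t_k=|\theta|(|X|-X_1)/|X|\to\alpha/2$. The moments are bounded because
$$|S_k-t_k|\le2|Z_1|+\frac{|Z|^2}{|\theta|},\qquad 0\le Y_k-t_k=\frac{|\theta|}2|U-e_1|^2\le\frac{2|Z|^2}{|\theta|}.$$

**(b)** For large $k$,
$$ES_k\ge m-\sqrt{(m-t_k)^2+k}\ge\frac{mt_k-k}{m+\rho}\to\infty .$$
Since $\operatorname{Var}S_k\le1$, we get $S_k\to\infty$ in probability and $ES_k^-\to0$. Now apply (A.8). □

**Proof of Theorem 2.4:** We prove the parts in the order (ii), (iii), (i), (iv).

**(ii)** Take $L=L(1)$, $C\ge m(1)$ and $M=m+C$. The eigenfunction $\psi$ is radial and decreasing, and $y(r)=-\psi'(r)/\psi(r)$ satisfies
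$$y'=y^2-(k-1)y/r+\Lambda\qquad\text{on }(0,M).$$
Put $r_0=m-a$ and $z=y-(k-1)/r_0$. Wherever $r\ge r_0$ and $z>0$, we have $z'\ge z^2$. As $z$ is finite on $[r_0,M)$, it follows that $z(r_0)\le1/(M-r_0)$.

For $m\ge Ck$ this gives $y(r_0)\le3/C$, and (A.9) gives $\Lambda\le4/C^2$. Thus $|u|^2+4\Lambda\le52/C^2$ on $\partial\Theta_0$. For a large enough absolute constant $C$, Lemma A.1 gives the lower bound. The upper bound is (2.1).

**(iii)** By (A.1), $\Delta(\theta,\delta^{\rm sh})=2\gamma\Psi(\theta)-\gamma^2$. So it suffices to show that
$$\inf_\theta\Psi(\theta)\ge(1-o(1))\gamma,\qquad G_k(m)\le(1+o(1))\gamma^2 .$$
By passing to subsequences, we need only consider two cases.

*Case 1: $m^2/k\to0$.* Then $\gamma\sim m$, and $G_k(m)\le R(0,T)\le m^2$. The field $\theta\mapsto E_\theta U$ is radial and has divergence $E\langle Z,U\rangle\le\sqrt k$. The divergence theorem on the ball of radius $|\theta|$ gives $E_\theta\langle\theta,U\rangle\le|\theta|^2/\sqrt k$. Hence
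$$\Psi(\theta)\ge mP(|Z|\ge m)-m^2/\sqrt k=(1-o(1))m .$$
The last step uses the Chernoff bound $P(|Z|^2\le rk)\le(re^{1-r})^{k/2}$ for $0<r<1$.

*Case 2: $m^2/k$ is bounded away from $0$.* Then $m$, $k$ and $\gamma$ all tend to infinity. We have
$$E(|X|-m)^+\le\rho-m+E(|X|-E|X|)^+\le\rho-m+\tfrac12 .$$
Since $\gamma=k/\rho-\rho+m$, (A.8) gives $\Psi(\theta)\ge\gamma-2$ on $\Theta$.

For the upper bound let $|\theta|=m$ and $k\ge5$. If $\ell$ is Poisson with mean $m^2/2$, then $E|X|^{-2}=E(k-2+2\ell)^{-1}$, and
$$1=(k-4)E(k-4+2\ell)^{-1}+m^2E(k-2+2\ell)^{-1}.$$
Hence $E|X|^{-2}\le1/(\rho^2-4)$. Since $E|X|\ge\rho-1$,
$$\Psi(\theta)\le\frac k{\sqrt{\rho^2-4}}-(\rho-1-m)\le\gamma+5 .$$
The Poincaré inequality gives $\operatorname{Var}\langle\theta,U\rangle\le m^2E|X|^{-2}\le1$ and $\operatorname{Var}\min(|X|,m)\le1$.

The Bayes estimator for a spherically symmetric prior is $E[\langle\theta,U\rangle\mid|X|]\,U$. Using the uniform prior on $\partial\Theta$ in (2.1), and then Jensen's inequality,
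$$G_k(m)\le E_\theta\big(\min(|X|,m)-\langle\theta,U\rangle\big)^2\le(\gamma+5)^2+4 .$$

**(i)** The upper bound follows from $G_k(m)\le m^2$, (2.1) and (A.9).

By (iii), there is $\eta>0$ such that $G_k(m)\ge\gamma^2/2$ whenever $m\le\eta k$. With (A.9) this gives the lower bound in that range. If $m\ge\max(\eta k,m(\eta))$, then Lemma A.2, Theorem 2.3 and (A.9) give
$$G_k(m)\ge\frac{k^2}{m^2}\Big(1+\frac8{\kappa\eta}\Big)^{-2},$$
where $\kappa$ depends only on $\eta$.

The remaining range $\eta k\le m\le m(\eta)$ involves finitely many $k$ and a compact set of $m$. For fixed $k$, write each prior on $mB$ as the dilate of a prior on $B$. Then $J$ is positive and jointly continuous in $m$ and in that prior. By compactness, $G_k(m)$ is bounded away from $0$ in this range.

**(iv)** *Preliminary facts.* Since $E(\tau-S^+)=-ES^-$,
$$J_\alpha(\Pi)=\alpha^2+E\big(E[\tau\mid S]-S^+\big)^2-2\alpha ES^- .$$
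As $\alpha$ increases, the class of priors grows and the last term decreases. So $\alpha^2-\Gamma(\alpha)$ is non-decreasing. It is also non-negative: for the prior used in (A.3), taken on $[n,3n]$, the last two terms tend to $0$ as $n\to\infty$.

*Upper limit.* Let $\Pi$ have compact support. Draw $\tau$ from $\Pi$, and give $\theta$ a uniform direction and length $m-\tau-\alpha/2$. By (2.1),
$$G_k(m)\le E\big(E[Y_k\mid S_k]-S_k^+\big)^2 .$$
By Lemma A.3(a), $Y_k-\tau-\alpha\to0$ in $L^2$ and $(\tau,S_k)\to(\tau,S)$ in total variation. The bounded function $s\mapsto E[\tau\mid S_k=s]$ is then a ratio of two functions that converge in $L^1$, and the limiting denominator is positive. So it converges to $E[\tau\mid S=s]$ in probability under the law of $S$. With the moment bounds, this gives $\limsup G_k(m)\le J_\alpha(\Pi)$.

For a general $\Pi$, write
$$J_\alpha(\Pi)=\int\frac{\big[\int(\tau+\alpha-s^+)\phi(s-\tau)\,d\Pi\big]^2}{\int\phi(s-\tau)\,d\Pi}\,ds .$$
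If $\Pi$ is restricted to $[-\alpha/2,n]$, the integrand converges pointwise as $n\to\infty$. By the Cauchy–Schwarz inequality it is dominated by the integrable function $\int(\tau+\alpha-s^+)^2\phi(s-\tau)\,d\Pi$. So compactly supported priors suffice in the definition of $\Gamma$, and $\limsup G_k(m)\le\Gamma(\alpha)$.

*Lower limit.* Let $v=\alpha+v_0$, with $v_0$ continuous and compactly supported, and put $\delta_v=T-v(S_k)U$. By (A.1),
$$\Delta(\theta,\delta_v)=E_\theta\big[2v(S_k)(Y_k-S_k^+)-v(S_k)^2\big],$$
which depends on $\theta$ only through $t_k=m-|\theta|$. If $t_k\to t<\infty$, Lemma A.3(a) shows that it converges to
$$F_v(\tau)=E_\tau\big[2v(S)(\tau+\alpha-S^+)-v(S)^2\big].$$

Suppose that $t_k\to\infty$. The event $\{v_0(S_k)\ne0\}$ has probability tending to $0$. On it $S_k$ is bounded and, for large $k$, $|Y_k-S_k|\le2|\langle Z,X\rangle|/m$, which is bounded in $L^2$. Hence
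$$\Delta(\theta,\delta_v)=2\alpha\Psi(\theta)-\alpha^2+o(1)\ge\alpha^2-o(1).$$
The two cases together also show that $\Delta(\theta,\delta_v)$ is bounded below, uniformly in $\theta$ and in large $k$.

Let $\Pi_k$ minimize $J$. Every subsequence has a further subsequence along which the law of $m-|\theta|-\alpha/2$ under $\Pi_k$ converges on $[-\alpha/2,\infty]$. Write the limit as $\omega\Pi$ plus mass $1-\omega$ at infinity. By (A.2), Skorokhod's representation and Fatou's lemma,
$$\liminf G_k(m)\ge\liminf\int\Delta(\theta,\delta_v)\,d\Pi_k\ge\omega\int F_v\,d\Pi+(1-\omega)\alpha^2 .$$
The functions $v$ are dense in $L^2$ of the law of $S$, so $\sup_v\int F_v\,d\Pi=J_\alpha(\Pi)$. Both $J_\alpha(\Pi)$ and $\alpha^2$ are at least $\Gamma(\alpha)$. This proves that $G_k(m)\to\Gamma(\alpha)$.

*The threshold.* Part (i) now gives $\Gamma>0$. Part (ii) and (A.9) give $\Gamma(\alpha)=\alpha^2$ for $\alpha<1/C$. The point mass at $-1/2$ gives
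$$\Gamma(1)\le E(1/2-S^+)^2\le3/4 .$$
Since $\alpha^2-\Gamma(\alpha)$ is non-negative and non-decreasing, $\alpha_c=\sup\{\alpha:\Gamma(\alpha)=\alpha^2\}$ has the stated properties. □
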